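\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\textbf{Sharp observation times for stochastic SIS epidemics with random recovery rates on complete graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Bu and Xue showed that, for the stochastic SIS epidemic on the complete graph with $n$ vertices, all infectious initially, a time window of any fixed length $T$ gives root-$n$ estimators of the parameters. We determine how much of this survives when the recovery rates of the vertices are i.i.d.\ with an unknown law on $[1,\infty)$. We estimate the reproduction number $R$ from the whole labelled path, in the minimax sense, with the infection rate bounded above and $R$ bounded below. For fixed $T$ the optimal error is $\exp\{-(2+o(1))\sqrt{T\log n/\pi}\}$. For $T=c\log n$ it is $n^{-\gamma+o(1)}$ with an explicit exponent $\gamma$, which reaches $1/2$ at $c_*=0.20778\ldots$. Above this threshold we give an estimator with a uniform central limit theorem, and below it no estimator is uniformly root-$n$ consistent. We also find the sharp threshold for moderate deviations. If the rates lie in a fixed interval $[1,b]$ with $b>1$ and $T=o(\log n)$, we find the exact logarithmic order of the optimal error, which still decays more slowly than every power of $n$.

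\section{Introduction}

This paper asks how long a susceptible-infectious-susceptible (SIS) epidemic on a complete graph must be watched before its reproduction number can be estimated accurately. Let $C_n$ be the complete graph on $\{1,\dots,n\}$. Let $\theta_1,\dots,\theta_n$ be independent with a common law $\mu$ on $[1,\infty)$. Given these recovery rates, the set $A_t$ of infectious vertices is the Markov process with $A_0=C_n$ and transitions
\[
A\to
\begin{cases}
A\setminus\{i\}\ \text{ at rate }\theta_i, & i\in A,\\
A\cup\{i\}\ \text{ at rate }\lambda|A|/n, & i\notin A.
\end{cases}
\]
We observe $\{A_t\}_{0\le t\le T}$ but not the rates. The law of the observation, averaged over the rates, is denoted by $P_{\lambda,\mu}$. The lower bound $1$ on the rates fixes the unit of time.

In words, everyone meets everyone, but some individuals recover faster than others. The mean infectious period and the reproduction number are
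\[
m(\mu)=\int\theta^{-1}\mu(d\theta)\quad\text{and}\quad R=\lambda\, m(\mu).
\]
For bounded rates, Xue and Pan \cite{XP} proved that $R=1$ separates extinction in logarithmic time from survival for an exponential time.

Bu and Xue \cite{BX} treat the case where $\mu$ is a point mass. They use two counts: the vertices infectious at time $T$, and the vertices infectious throughout $[0,T]$. Their estimators satisfy a central limit theorem (CLT) and a moderate deviation principle (MDP) for every fixed $T>0$, and they point to the short observation time as the merit of the method. We show that this merit depends on the recovery rates being exactly equal. If the rates may range over an interval, however narrow, then no method has a polynomial rate of convergence when $T=o(\log n)$. For general $\mu$ we find the optimal accuracy, on the logarithmic scale, for all window lengths bounded away from $0$. We also find the sharp lengths at which the CLT and the MDP return.

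The closest analytic work is that of Brown and Grabovsky \cite{BG}. They show that extrapolating a completely monotone function from $[0,T]$ to a point $t>T$ turns a relative error $\varepsilon$ into $\varepsilon^{(2/\pi)\arcsin(T/t)+o(1)}$. Their exponent is the first term of \eqref{U} below. In our problem the window grows with $n$, the noise decays along it, and the data contain more than the survival function of the first recoveries. Indeed, each reinfection gives a new look at the same hidden rate, and it makes the vertices dependent.

For i.i.d.\ data, Donoho and Liu \cite{DL} and Polyanskiy and Wu \cite{PW} reduce the estimation of a linear functional to a modulus of continuity, and \cite{PW} uses complex analysis to locate transitions from parametric to slower rates. We follow that point of view. We also use minimum distance estimation \cite{Wo}, moment matching with Chebyshev polynomials \cite{WY}, and the classical discretization of a Green potential by a Blaschke product \cite{FM,ST}. For estimation of the mixing law itself in exponential and Poisson mixtures, see \cite{Fa,Je,RR}.

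\section{Main results and their applications}

Fix $T_0>0$ and $K\ge2$. For $1<b\le\infty$ let
\[
\cP_b=\{(\lambda,\mu):\ 0<\lambda\le K,\ \mu([1,b])=1,\ R\ge1/K\},
\]
where $[1,\infty]$ means $[1,\infty)$. Throughout, $T=T_n\ge T_0$ and limits are taken as $n\to\infty$. The half-length of the best confidence interval at level $1-\alpha$ is
\[
D_b=\inf\Big\{\delta:\ \sup_{\cP_b}P_{\lambda,\mu}\big(|\tilde R-R|>\delta\big)\le\alpha\ \text{ for some estimator }\tilde R\Big\}.
\]
An estimator may be any function of $\{A_t\}_{0\le t\le T}$. We allow $\alpha=\alpha_n$ to tend to $0$.

For $0\le c\le1/2$ define the strictly increasing function
\[
\gamma(c)=\frac2\pi\Big(\arcsin s+s\sqrt{1-s^2}\Big),\qquad s=\frac{\sqrt{\pi c}}2 .
\]
Let $c_*$ solve $\gamma(c_*)=1/2$. If $x_0=0.739085\ldots$ is the root of $\cos x=x$, then
\[
c_*=\frac2\pi(1-\sin x_0)=0.20778\ldots.
\]
Our first result gives the optimal accuracy for every window.

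\begin{theorem}\label{thm1}
Let $0<\alpha\le1/10$, suppose that $N=n/\log(1/\alpha)\to\infty$, and put $L=\log N$. Then
\[
\log\frac1{D_\infty}=(1+o(1))\,L\,\gamma\big(\min\{T/L,\,c_*\}\big).
\]
If $\liminf T/L>c_*$, then $D_b$ is of exact order $N^{-1/2}$ for every $1<b\le\infty$.
\end{theorem}

Since $\gamma(c)\sim2\sqrt{c/\pi}$ as $c\to0$, for fixed $T$ and $\alpha$ we get
\[
D_\infty=\exp\Big\{-(2+o(1))\sqrt{T\log n/\pi}\Big\}.
\]
The next result shows that an upper bound on the rates does not remove the need for a logarithmic window.

\begin{theorem}\label{thm2}
Let $\alpha,N,L$ be as in Theorem \ref{thm1}.

(i) If $1<b<\infty$ is fixed and $T=o(L)$, then
\[
\log\frac1{D_b}=(1+o(1))\frac{L\log\rho}{2\log(L/T)},\qquad \rho=\frac{\sqrt b+1}{\sqrt b-1}.
\]

(ii) If $T/L\to c\in(0,c_*)$ and $\delta>0$, then there is $b_0<\infty$ such that, for $b\ge b_0$ and large $n$,
\[
\big|L^{-1}\log(1/D_b)-\gamma(c)\big|\le\delta .
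\]
\end{theorem}

\begin{remark}
When $\limsup T/L<c_*$, our lower bounds come from two models with the same $\lambda$ and with $\mu(\{1\})\ge1-1/L$. They are therefore vanishing perturbations of the model of \cite{BX}. One of the two can be taken to have $R=1$. When $T=o(L)$, one can instead take any fixed $\lambda\in(1/K,K]$. The constant $c_*$ refers to the worst case over $\cP_\infty$. We do not determine the corresponding constant for a fixed finite $b$, or for a class of supercritical models only.
\end{remark}

We now define an estimator that attains these rates. It depends on $b$ and on a sequence $N\to\infty$ with $N\le n$. Put $L=\log N$, $\bar T=\min\{T,L/2\}$ and $\varepsilon=L/\sqrt N$. Let $X_t=|A_t|$ and, as in \cite{BX}, let $V_t$ count the vertices that are infectious throughout $[0,t]$. For a finite signed measure $\nu$ write $S_\nu(z)=\int e^{-\theta z}\nu(d\theta)$. We say that a probability measure $\mu'$ on $[1,b]$ \emph{fits} if
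\[
\sup_{0\le t\le\bar T}e^{t/2}\,\big|S_{\mu'}(t)-V_t/n\big|<\varepsilon .
\]
With $\sup\emptyset=0$, set
\[
\hat m=\int_0^{\bar T}\frac{V_t}n\,dt+\sup_{\mu'\text{ fits}}\int_{\bar T}^\infty S_{\mu'}(t)\,dt .
\]
Fitting is an open condition and $C[0,\bar T]\times\mathbb R$ is separable. Hence the supremum can be taken over a countable family, and $\hat m$ is measurable.

To estimate $\lambda$, put
\[
p_1=\frac{e^{-2K^2T_0}}{2K^2},\qquad p_2=(1-e^{-T_0/2})e^{-KT_0},\qquad h=\frac{p_1p_2T_0}8,
\]
and $W_t=n^{-1}\int_0^tX_s(n-X_s)\,ds$. Let $hn\hat\lambda$ be the number of infections up to time $T_0\wedge\inf\{t:W_t\ge hn\}$. Finally, let
\[
\hat R=\hat\lambda\hat m,\qquad
\sigma^2=\lambda^2\Big(2\int\theta^{-2}\mu(d\theta)-m(\mu)^2\Big)+\frac{\lambda\, m(\mu)^2}{h}.
\]
We have not tried to minimize this variance. In the next theorem $\hat R$ is built with $b=\infty$.

\begin{theorem}\label{thm3}
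(i) Take $N=n$. If $\liminf T/\log n>c_*$, then $\sqrt n(\hat R-R)/\sigma$ converges to the standard normal law, uniformly over $\cP_\infty$. If $\limsup T/\log n<c_*$, then there is no estimator $\tilde R$ for which $\sqrt n(\tilde R-R)$ is tight uniformly over $\cP_\infty$.

(ii) Let $a_n/n\to0$ and $a_n/\sqrt n\to\infty$, take $N=n^2/a_n^2$, and fix $x>0$. If $\liminf T/\log(n/a_n)>2c_*$, then, uniformly over $\cP_\infty$,
\[
\frac n{a_n^2}\log P_{\lambda,\mu}\Big(\frac n{a_n}|\hat R-R|>x\Big)\to-\frac{x^2}{2\sigma^2}.
\]
If $\limsup T/\log(n/a_n)<2c_*$, then every estimator $\tilde R$ satisfies
\[
\frac n{a_n^2}\log\sup_{\cP_\infty}P_{\lambda,\mu}\Big(\frac n{a_n}|\tilde R-R|>x\Big)\to0 .
\]
\end{theorem}

For comparison, dropping the second term of $\hat m$ leaves a worst-case bias $e^{-\bar T}$. That estimator needs a window of about $\frac12\log n$ to reach the root-$n$ rate.

As a first application, consider confidence intervals of half-length $n^{-\beta}$ with $0<\beta<1/2$. In \cite{BX} a fixed window gives such intervals, with an error probability exponentially small in $n^{1-2\beta}$. Over $\cP_\infty$, Theorem \ref{thm3} shows that the threshold window for this guarantee is $2\beta c_*\log n$. At a fixed confidence level, Theorem \ref{thm1} gives the threshold $\gamma^{-1}(\beta)\log n$. For $\beta=1/4$ these are about $0.104\log n$ and $0.050\log n$.

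As a second application, consider testing whether the epidemic is supercritical:
\[
H_0:R\le1\qquad\text{against}\qquad H_1:R\ge1+\delta_n,
\]
within $\cP_\infty$. Suppose that $\limsup T/\log n<c_*$, write $\gamma_n=\gamma(T/\log n)$, and fix $0<\eta<1$. If $\delta_n\ge n^{-(1-\eta)\gamma_n}$, then the test that rejects when $\hat R>1+\delta_n/2$ has both error probabilities tending to $0$ uniformly. If $\delta_n\le n^{-(1+\eta)\gamma_n}$, then the two maximal error probabilities of any test have sum at least $1-o(1)$. These statements follow, with $N=n$, from \eqref{decomp}, \eqref{bern} and Proposition \ref{extra}, and from \eqref{pair} and Pinsker's inequality.

\section{Proofs of the main results}

In this section $N\to\infty$ is any sequence with $N\le n$, $L=\log N$, and $n$ is large. The letter $C$ denotes constants that may depend on $K$, $T_0$, $b$ and auxiliary fixed parameters, but not on $n,\lambda,\mu$.

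We first recall the two-point bound of Bretagnolle and Huber; see Theorem 2.2 of \cite{Ts}. Here $\KL$ is the Kullback--Leibler divergence.

\begin{proposition}\label{BH}
Let $P_0,P_1$ be laws with parameter values $R_0,R_1$, where $|R_1-R_0|>2\delta$. Every estimator satisfies
\[
\max_{j=0,1}P_j(|\tilde R-R_j|>\delta)\ge\tfrac14e^{-\KL(P_0\|P_1)}.
\]
\end{proposition}

Since $\alpha^{1/4}/4>\alpha$ for $\alpha\le1/10$, any two models in $\cP_b$ satisfy
\begin{equation}\label{twopoint}
\KL(P_0\|P_1)\le\tfrac14\log(1/\alpha)\quad\Longrightarrow\quad D_b\ge\tfrac12|R_1-R_0|.
\end{equation}

One harmonic function governs both bounds in Theorem \ref{thm1}. For $T\le L/2$ and $z\notin[-T,T]$ put
\begin{equation}\label{U}
U_{L,T}(z)=\frac L\pi\arcsin\frac Tz-\frac12\Big(z-\sqrt{z^2-T^2}\Big),\qquad u_{L,T}=\re U_{L,T}.
\end{equation}
We use the principal branch of $\arcsin$ and the root that behaves like $z$ at infinity. The function $u_{L,T}$ is bounded, is harmonic off $[-T,T]$, and extends continuously to $\mathbb C\setminus\{0\}$. It vanishes on the imaginary axis and equals $(L-t)/2$ at $t\in(0,T]$. Substituting $t=T/\sin\varphi$, we find
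\begin{equation}\label{Phi}
\Phi(L,T):=\min_{t\ge T}\{t+u_{L,T}(t)\}=\min_{0<\varphi\le\pi/2}\Big\{\frac{L\varphi}\pi+\frac T2\cot\frac\varphi2\Big\}=L\gamma(T/L).
\end{equation}
The last minimum is attained where $\sin^2(\varphi/2)=\pi T/(4L)$. Note that $\sqrt{LT_0/\pi}\le\Phi\le L$. In particular, powers of $L$ are $e^{o(\Phi)}$.

We start with the estimator. The first recovery times $\xi_1,\dots,\xi_n$ are i.i.d.\ with $P(\xi_i>t)=S_\mu(t)\le e^{-t}$, and $V_t=\#\{i:\xi_i>t\}$.

\begin{proposition}\label{fit}
Let $(\lambda,\mu)\in\cP_b$. The process can be constructed together with a variable $\tilde\lambda$ such that $hn\tilde\lambda$ is Poisson with mean $\lambda hn$ and is independent of $(\xi_i)$. Outside an event of probability at most $3e^{-Ln/N}$, the measure $\mu$ fits and $\hat\lambda=\tilde\lambda$.
\end{proposition}

\begin{proof}
Choose a grid in $[0,\bar T]$ that contains both endpoints, with steps at most $1$ and with increments of $S_\mu$ at most $\varepsilon e^{-\bar T/2}/4$. Since $e^{\bar T/2}\le N^{1/4}$, at most $N$ points are needed. By monotonicity, $\mu$ fits if
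\[
|V_t/n-S_\mu(t)|\le\varepsilon e^{-t/2}/4
\]
at all grid points. The right side is at most $e^{-t}$, and so is the variance of $1_{\{\xi_i>t\}}$. Bernstein's inequality therefore bounds the probability that $\mu$ does not fit by
\[
2Ne^{-n\varepsilon^2/48}\le e^{-Ln/N}.
\]

Next, $K^{-2}\le m(\mu)\le\mu([1,2K^2])+1/(2K^2)$, so $S_\mu(T_0)\ge p_1$. Give vertex $i$ a Poisson clock of recoveries with rate $\theta_i$ and a clock of infection attempts with rate $\lambda$. An attempt at time $t$ succeeds with probability $X_{t-}/n$. With probability at least $p_2$, a vertex has a recovery mark before $T_0/2$ and no attempt before $T_0$. By Hoeffding's inequality, outside an event of probability $2e^{-n/C}\le2e^{-Ln/N}$ we have $X_t\ge np_1/2$ and $n-X_t\ge np_2/2$ on $[T_0/2,T_0]$. In that case $W_{T_0}\ge hn$.

The same law is obtained by keeping the recovery clocks and infecting a uniformly chosen susceptible vertex at each jump of $\Pi(\lambda W_t)$, where $\Pi$ is an independent unit Poisson process; see Chapter 6 of \cite{EK}. Take $\tilde\lambda=\Pi(\lambda hn)/(hn)$. It equals $\hat\lambda$ when $W_{T_0}\ge hn$.
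\end{proof}

Let $\Delta_b$ be the supremum of $|\int_{\bar T}^\infty F(t)\,dt|$ over all $F=S_{\mu'}-S_{\mu''}$, where $\mu',\mu''$ are probability measures on $[1,b]$ and
\begin{equation}\label{band}
|F(t)|\le2\varepsilon e^{-t/2},\qquad0\le t\le\bar T .
\end{equation}
Put $Z=n^{-1}\sum_i\big(\xi_i\wedge\bar T-E[\xi_i\wedge\bar T]\big)$. Since $m(\mu)=\int_0^\infty S_\mu$, outside the exceptional event of Proposition \ref{fit} we have
\begin{equation}\label{decomp}
\hat R-R=\lambda Z+m(\mu)(\tilde\lambda-\lambda)+(\tilde\lambda-\lambda)Z+\tilde\lambda\Delta,\qquad|\Delta|\le\Delta_b .
\end{equation}
Bernstein's inequality gives
\begin{equation}\label{bern}
P(|Z|>y)+P(|\tilde\lambda-\lambda|>y)\le4e^{-ny^2/C},\qquad0<y\le1 .
\end{equation}
When $N=n/\log(1/\alpha)$, we take $y$ to be a large multiple of $N^{-1/2}$ and obtain
\begin{equation}\label{upper}
D_b\le C(N^{-1/2}+\Delta_b).
\end{equation}

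\begin{proposition}\label{extra}
For every $b$ we have $\Delta_b\le3L^2e^{-\Phi(L,\bar T)}$. If $b<\infty$ and $T=o(L)$, then also
\[
\Delta_b\le\rho^{-(1+o(1))k_*},\qquad k_*=\frac{L}{2\log(L/T)} .
\]
\end{proposition}

\begin{proof}
Let $F$ satisfy \eqref{band}. For $\re z\ge0$ we have $|e^zF(z)|\le2$. Hence
\[
\log\frac{|e^zF(z)|}{2L}+u_{L,\bar T}(z)
\]
is subharmonic and bounded above on $\{\re z>0\}\setminus(0,\bar T]$. Its boundary values are at most $0$, except possibly at $0$ and $\infty$. By Lindel\"of's maximum principle, which allows finitely many exceptional boundary points, it is at most $0$ everywhere. Thus $|F(t)|\le2Le^{-\Phi(L,\bar T)}$ for $t\ge\bar T$. Integrating this bound up to $L$, and using $|F(t)|\le e^{-t}$ beyond $L$, proves the first claim.

For the second claim we have $\bar T=T$. Fix $1<\rho'<\rho$. The point $0$ lies on the Bernstein ellipse of $[1,b]$ with parameter $\rho$. So for small $\eta>0$ it lies outside the closed Bernstein ellipse $\mathcal E$ of $[1-\eta,b]$ with parameter $\rho'$.

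Put $k=\lfloor(1-\eta)k_*\rfloor$ and $v=T/k$, so that $v\to0$. For $\theta\in[1,b]$ let $w=(1-e^{-v\theta})/v$. Then $w\in[1-\eta,b]$ and
\[
\theta^{-1}=-v/\log(1-vw).
\]
The right side is analytic in $w$ on $\mathcal E$ and tends to $1/w$ uniformly there. Bernstein's approximation theorem (Theorem 8.2 of \cite{Tr}) gives a polynomial $p$ of degree at most $k$ that approximates it within $C\rho'^{-k}$ on $[1-\eta,b]$.

Since $p$ is bounded on this interval, its coefficients are at most $C^k$. Hence $p(w)=\sum_{j=0}^kc_je^{-jv\theta}$ with $\sum_j|c_j|\le(C/v)^k\le(L/T)^k$. Applying \eqref{band} at the points $jv$ gives
\[
\Big|\int_0^\infty F\Big|=|m(\mu')-m(\mu'')|\le C\rho'^{-k}+2\varepsilon(L/T)^k\le C\rho'^{-k}+2LN^{-\eta/2}.
\]
Also $|\int_0^TF|\le4\varepsilon$. As $k=o(L)$, the term $C\rho'^{-k}$ dominates. Now let $\eta\downarrow0$ and $\rho'\uparrow\rho$.
\end{proof}

We turn to the lower bounds. Let $\nu=\nu_n$ be a signed measure on $[1,b]$ with total mass $0$ and total variation $\|\nu\|\le1$. Define probability measures
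\[
\mu_0=\Big(1-\frac{\|\nu\|}L\Big)\delta_1+\frac{|\nu|}L,\qquad\mu_1=\mu_0+\frac\nu{2L}.
\]
Write $P_j=P_{\lambda,\mu_j}$ and $R_j=\lambda m(\mu_j)$, so that
\begin{equation}\label{gap}
R_1-R_0=\frac\lambda{2L}\int\theta^{-1}\nu(d\theta).
\end{equation}
The next proposition bounds the information in the whole labelled path, including all reinfections.

\begin{proposition}\label{info}
Let $T\le L/2$. Assume either that (a) $\lambda=1/m(\mu_0)$, or that (b) $T=o(L)$ and $\lambda\in(1/K,K]$ is fixed. Then both models lie in $\cP_b$. Moreover, there are a number $\Lambda=o(L)$ with $1\le\Lambda\le CT$ and an integer $q=o(L)$, not depending on $\nu$, such that
\begin{equation}\label{KL}
\KL(P_0\|P_1)\le o\Big(\frac nN\Big)+n(1+T)\sum_{r=0}^q\frac{(2\Lambda T)^r}{(r!)^2}\sup_{0<\tau\le T}e^\tau S_\nu^{(r)}(\tau)^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $1-1/L\le\mu_j(\{1\})\le m(\mu_j)\le1$. So both models lie in $\cP_b$, and $1\le\lambda\le1+2/L$ in case (a).

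\emph{Step 1: the infection pressure.} Take $\Lambda=\min\{1+KT,L^{6/7}\}$ in case (a) and $\Lambda=1+KT$ in case (b). Let
\[
G=\Big\{\frac\lambda n\int_0^TX_t\,dt\le\Lambda\Big\}.
\]
We claim that $P_0(G^c)=o(1/n)$. If $\Lambda=1+KT$, then $G$ always holds. So consider case (a) with $\Lambda=L^{6/7}$.

Outside an event of probability $e^{-2n/L^2}=o(1/n)$, at most $2n/L$ rates differ from $1$. Condition on such rates. Let $ny_t$ be the number of infectious vertices with rate $1$. Then $X_t/n\le y_t+2/L$, and the drift of $y_t$ is at most
\[
-y_t+\lambda(y_t+2/L)(1-y_t)\le-y_t^2+5/L .
\]
Hence $\int_0^Ty_t^2\,dt\le4+\mathcal M_T$, where $\mathcal M$ is the martingale part of $y$. Each vertex with rate $1$ flips at rate at most $2$, so $E\mathcal M_T^2\le2T/n\le L/n$. By Chebyshev's inequality, $\mathcal M_T\le L^{2/3}$ outside an event of probability $o(1/n)$. In that case the Cauchy--Schwarz inequality gives $\frac\lambda n\int_0^TX_t\,dt\le CL^{5/6}\le\Lambda$. This proves the claim.

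\emph{Step 2: the likelihood.} Let $r_i$ be the number of recoveries of vertex $i$ in $[0,T]$, and let $\tau_i>0$ be its total infectious time. Given the rates, the likelihood of the path is $\prod_i\theta_i^{r_i}e^{-\theta_i\tau_i}$ times a factor that does not involve them. Put
\[
M_j(r,\tau)=\int\theta^re^{-\theta\tau}\mu_j(d\theta),\qquad\ell_i=\frac{M_1(r_i,\tau_i)}{M_0(r_i,\tau_i)}\in\Big[\frac12,\frac32\Big].
\]
Then $dP_1/dP_0=\prod_i\ell_i$. Also $E_0\ell_1=1$, because $\ell_1$ is the likelihood ratio for changing the law of $\theta_1$ alone. We have $-\log\ell\le1-\ell+(\ell-1)^2$ for $\ell\ge1/2$. By exchangeability,
\begin{equation}\label{chi}
\KL(P_0\|P_1)\le nE_0(\ell_1-1)^2 .
\end{equation}

Let $P_*$ be the law of the path when $\theta_1=1$ and the other rates are i.i.d.\ with law $\mu_0$. Then $dP_0/dP_*=e^{\tau_1}M_0(r_1,\tau_1)$. Since $M_0\ge e^{-\tau}/2$ and $|M_1-M_0|=|S_\nu^{(r)}(\tau)|/(2L)$, we get
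\begin{equation}\label{star}
E_0\big[(\ell_1-1)^2;\,r_1=r,\,G\big]\le E_*\big[e^{\tau_1};\,r_1=r,\,G\big]\sup_{0<\tau\le T}e^\tau S^{(r)}_\nu(\tau)^2 .
\end{equation}

\emph{Step 3: counting recoveries.} Under $P_*$, represent the recoveries and the infections of vertex $1$ as time changes of independent unit Poisson processes $\Pi_1$ and $\Pi_2$. Then $r_1=\Pi_1(\tau_1)$, and on $G$ the vertex is infected at most $\Pi_2(\Lambda)$ times. Let $s_1<s_2<\cdots$ be the points of $\Pi_1$, and let $s_0=0$. On $\{r_1=r\}\cap G$ we have
\[
s_r\le T,\qquad \tau_1\le s_{r+1}\wedge T,\qquad \Pi_2(\Lambda)\ge r-1 .
\]
Now
\[
E\big[e^{s_{r+1}\wedge T};\,s_r\le T\big]\le(1+T)E\big[e^{s_r};\,s_r\le T\big]=(1+T)\frac{T^r}{r!}.
\]
Also $P(\Pi_2(\Lambda)\ge j)\le\Lambda^j/j!$, which gives $P(\Pi_2(\Lambda)\ge r-1)\le(2\Lambda)^r/r!$. By independence, the expectation on the right of \eqref{star} is at most $(1+T)(2\Lambda T)^r/(r!)^2$.

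Finally take $q=\lceil4L/\log(L/\Lambda)\rceil$. Then $q=o(L)$ and $q/(e\Lambda)\ge(L/\Lambda)^{1/2}$. The representation of the infections also holds under $P_0$, so
\[
P_0(r_1>q,\,G)\le\Lambda^q/q!\le(e\Lambda/q)^q\le N^{-2}.
\]
On $G^c\cup\{r_1>q\}$ we use $(\ell_1-1)^2\le1$. Inserting these bounds in \eqref{chi} gives \eqref{KL}.
\end{proof}

We now need a measure $\nu$ that makes \eqref{KL} small and \eqref{gap} as large as Proposition \ref{extra} permits. It is constructed in the appendix.

\begin{proposition}\label{nu}
Fix $0<\eta<1/4$. There is $\kappa>0$ such that the following holds for large $L$ and $T_0\le T\le L/2$. There is a signed measure $\nu$ on $[1,\infty)$ with total mass $0$ and $\|\nu\|\le1$ such that
\begin{align}
\sup_{0<\tau\le T}e^\tau S_\nu^{(r)}(\tau)^2&\le\Big(1+\frac r{\kappa T}\Big)^{2r}N^{-1-\eta}\qquad(r\ge0),\label{n1}\\
\int\theta^{-1}\nu(d\theta)&\ge\frac1{CL}e^{-(1+3\eta)\Phi(L,T)}-2N^{-1/2},\label{n2}\\
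\int_y^\infty e^{\eta T(\theta-1)/2}\,|\nu|(d\theta)&\le e^{-\eta T(y-1)/2}\qquad(y\ge1).\label{n3}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{upper} and Proposition \ref{extra},
\[
D_b\le C\big(N^{-1/2}+L^2N^{-\gamma(\bar T/L)}\big).
\]
Since $c_*<1/2$ and $\gamma$ is strictly increasing, this gives both upper bounds.

Next we show that $D_b\ge N^{-1/2}/C$ for every $T$. Take $\lambda=1$ and two laws on $\{1,\min(b,2)\}$, with weights $(\frac12,\frac12)$ and $(\frac12+y,\frac12-y)$, where $y=N^{-1/2}/4$. Even if all the rates were observed, the divergence would be at most $4ny^2=\frac14\log(1/\alpha)$. So \eqref{twopoint} applies. This finishes the proof when $\liminf T/L\ge c_*$.

By passing to subsequences, it remains to treat the case $\limsup T/L<c$ for some $c<c_*$. Fix a small $\eta$ with $(1+3\eta)\gamma(c)<1/2$. Apply Proposition \ref{info} to the measure of Proposition \ref{nu}. We may always use case (a), in which $R_0=1$. If $T=o(L)$, we may also use case (b).

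Put $a=e\sqrt{2\Lambda T}$. Then $a=o(L)$ and $a/(\kappa T)\le C$ for some $C\ge1$. For $1\le r\le q$,
\[
\frac{(2\Lambda T)^r}{(r!)^2}\Big(1+\frac r{\kappa T}\Big)^{2r}\le\Big(\frac ar+C\Big)^{2r}\le C^{2q}e^{2a}=N^{o(1)}.
\]
By \eqref{n1}, the sum in \eqref{KL} is at most $N^{-1-\eta+o(1)}$. By the choice of $\eta$, the first term on the right of \eqref{n2} dominates the second. With \eqref{gap} we obtain
\begin{equation}\label{pair}
\KL(P_0\|P_1)=o(n/N),\qquad R_1-R_0\ge e^{-(1+3\eta+o(1))L\gamma(T/L)}.
\end{equation}
This derivation is valid for any sequence $N\to\infty$ with $N\le n$. Here $n/N=\log(1/\alpha)$, so \eqref{twopoint} applies. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) The upper bound on $D_b$ follows from \eqref{upper} and Proposition \ref{extra}, because $k_*=o(L)$.

For the lower bound, fix $\eta>0$ and put $k=\lceil(1+\eta)k_*\rceil$. Let $\nu$ be the image of $\pi^{-1}\cos(k\varphi)\,d\varphi$, $0\le\varphi\le\pi$, under
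\[
\theta=\frac{b+1}2-\frac{b-1}2\cos\varphi .
\]
Then $\|\nu\|\le1$, and the moments of $\nu$ of order less than $k$ vanish. The Fourier series of the Poisson kernel gives
\[
\int\theta^{-1}\nu(d\theta)=\rho^{-k}/\sqrt b .
\]
Expanding the exponential, we get
\[
|S_\nu^{(r)}(\tau)|\le\sum_{j\ge0,\ r+j\ge k}b^{r+j}\,\frac{T^j}{j!},\qquad 0<\tau\le T.
\]
Apply Proposition \ref{info}, in either case, and put $a=b\max\{T,\sqrt{2\Lambda T}\}$, so that $T\le a\le CT$. The sum in \eqref{KL} is at most
\[
e^T\Big(\sum_{r+j\ge k}\frac{a^{r+j}}{r!\,j!}\Big)^2=e^T\Big(\sum_{p\ge k}\frac{(2a)^p}{p!}\Big)^2\le e^{T+4a}\Big(\frac{2ea}k\Big)^{2k}=N^{-1-\eta+o(1)}.
\]
The last step uses $T=o(L)$ and $\log(k/(2ea))\sim\log(L/T)$. Thus $\KL(P_0\|P_1)=o(n/N)$. By \eqref{twopoint} and \eqref{gap}, $D_b\ge\rho^{-k}/(CL)$. Since $\log L=o(k_*)$, letting $\eta\downarrow0$ proves (i).

(ii) Since $D_b$ is nondecreasing in $b$, Theorem \ref{thm1} gives the upper bound, and it suffices to prove the lower bound for one finite $b$. Choose $0<\eta<1/4$ with $3\eta\gamma(c)<\min\{\delta,\frac12-\gamma(c)\}$. Then choose $b$ with $\eta c(b-1)>4$.

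Take $\nu$ from Proposition \ref{nu} and move its signed mass on $(b,\infty)$ to the point $1$. This keeps the total mass $0$ and does not increase the total variation. For $r\le q=o(L)$ we have $\theta^r\le e^{\eta T(\theta-1)/2}$. So by \eqref{n3} the move changes $S_\nu^{(r)}(\tau)$ and $\int\theta^{-1}d\nu$ by at most $2N^{-2}$. Hence \eqref{n1} still holds for $r\le q$, up to a factor $4$. The proof of \eqref{pair} now gives two models in $\cP_b$, and \eqref{twopoint} finishes the argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
In both parts the scale of the error is $N^{-1/2}$, and the hypotheses compare $T/L$ with $c_*$. In part (ii) the speed is $a_n^2/n=n/N$.

If $\limsup T/L<c_*$, then \eqref{pair} gives two models with $\sqrt N(R_1-R_0)\to\infty$ and $\KL(P_0\|P_1)=o(n/N)$. Both negative statements follow from Proposition \ref{BH}.

Now let $\liminf T/L>c_*$. Proposition \ref{extra} gives $\Delta_\infty=o(N^{-1/2})$. Use \eqref{decomp}, and \eqref{bern} with $y=N^{-1/3}$. Outside an event of probability at most $3e^{-Ln/N}+4e^{-N^{1/3}n/(CN)}$,
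\[
\hat R-R=\lambda Z+m(\mu)(\tilde\lambda-\lambda)+o(N^{-1/2}),
\]
uniformly over $\cP_\infty$. The exceptional event is negligible in both parts.

The linear term has the law of $n^{-1}\sum_iY_i$, where
\[
Y_i=\lambda\big(\xi_i\wedge\bar T-E[\xi_i\wedge\bar T]\big)+m(\mu)(Q_i/h-\lambda)
\]
and the $Q_i$ are i.i.d.\ Poisson with mean $\lambda h$, independent of $(\xi_i)$. The $Y_i$ are centred and have an exponential moment bounded uniformly in $n,\lambda,\mu$. Since $\bar T\to\infty$, their variance tends to $\sigma^2$ uniformly. Also $\sigma^2$ is bounded above and away from $0$ on $\cP_\infty$.

To prove uniformity, it therefore suffices to consider sequences of parameters along which $\sigma^2$ has a limit $\sigma_0^2>0$. Along such a sequence, Lyapunov's theorem gives (i). For (ii), a Taylor expansion gives
\[
\frac n{a_n^2}\log E\exp\Big(t\,\frac{a_n}n\sum_{i=1}^nY_i\Big)\to\frac{t^2\sigma_0^2}2\qquad(t\in\mathbb R).
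\]
The G\"artner--Ellis theorem (Theorem 2.3.6 of \cite{DZ}) gives the stated limit.
\end{proof}

\appendix
\section{Proof of Proposition \ref{nu}}

\begin{proof}
Put $d=\eta T$, $T_1=T+d$ and $L_1=(1+3\eta)L$. Then $T_1\le L_1/2$. Write $U=U_{L_1,T_1}$ and $u=\re U$.

\emph{Step 1: $u$ is a Green potential.} Define a positive measure on $(0,T_1)$ by
\[
\omega(dt)=\frac{2L_1T_1/\pi-t^2}{2\pi t\sqrt{T_1^2-t^2}}\,dt .
\]
It has infinite mass near $0$, but $\int t\,\omega(dt)<\infty$. We claim that
\begin{equation}\label{green}
U(z)=\int\log\frac{z+t}{z-t}\,\omega(dt),\qquad z\notin[-T_1,T_1].
\end{equation}
For $z>T_1$ we have
\[
\int_0^{T_1}\frac{dt}{(z^2-t^2)\sqrt{T_1^2-t^2}}=\frac\pi{2z\sqrt{z^2-T_1^2}} .
\]
It follows that both sides of \eqref{green} have derivative
\[
-\frac{L_1T_1}{\pi z\sqrt{z^2-T_1^2}}+\frac z{2\sqrt{z^2-T_1^2}}-\frac12 .
\]
Both sides vanish at infinity, so \eqref{green} follows by analytic continuation. Thus, in the right half-plane and off $(0,T_1]$,
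\[
u(w)=\int g(w,t)\,\omega(dt),\qquad g(w,t)=\log\Big|\frac{w+t}{w-t}\Big|\ge0 .
\]

\emph{Step 2: a Blaschke product.} Define $t_0=T_1>t_1>t_2>\cdots$ by $\omega([t_j,T_1])=j$. Then $\sum_{j\ge1}t_j\le\int t\,\omega(dt)<\infty$. Hence
\[
B(w)=\prod_{j\ge1}\frac{w-t_j}{w+t_j}
\]
is analytic in $\re w>0$ and satisfies $|B|\le1$ there. It is positive and increasing on $[T_1,\infty)$. For $x>T_1$ the function $g(x,\cdot)$ is increasing on $(0,T_1]$, so $g(x,t_j)\le\int_{t_j}^{t_{j-1}}g(x,t)\,\omega(dt)$. Summing over $j$ gives
\begin{equation}\label{Blow}
B(x)\ge e^{-u(x)},\qquad x\ge T_1 .
\end{equation}

In the other direction, we claim that
\begin{equation}\label{Bup}
\log|B(w)|\le-u(w)+C\log L,\qquad\re w>0 .
\end{equation}
By continuity we may assume that $w\notin(0,T_1]$. The quantity $g(w,t)$ is an increasing function of $t\re w/(|w|^2+t^2)$. Hence
\[
I_y=\{t\in(0,T_1):g(w,t)>y\}
\]
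is an interval for each $y>0$. It therefore contains at least $(\omega(I_y)-1)_+$ of the points $t_j$. Integrating over $y$, we get
\[
-\log|B(w)|=\sum_{j\ge1}g(w,t_j)\ge u(w)-\int_0^\infty\min\{1,\omega(I_y)\}\,dy .
\]
Use the coordinate $v=\log(T_1/t)$. Since $g(w,t)\le g(|w|,t)$, the interval $I_y$ has length at most $Ce^{-y}$ in this coordinate when $y\ge1$. The density of $\omega$ in this coordinate is at most $L_1\pi^{-2}(1-e^{-2v})^{-1/2}$. So $\omega(I_y)\le CLe^{-y/2}$ for $y\ge1$, and \eqref{Bup} follows.

\emph{Step 3: the measure.} For $\re z>-d$ set
\[
f(z)=\frac{z\,d}{(z+2d)^2}\,B(z+d).
\]
Then $|f(z)|\le d/|z+2d|$, and $f$ is real on the real axis. By the Paley--Wiener theorem there is a real $\psi\in L^2(0,\infty)$ with
\[
f(z)=\int_0^\infty e^{-(z+d)s}\psi(s)\,ds,\qquad\|\psi\|_2^2\le\frac1{2\pi}\int_{\mathbb R}\frac{d^2}{d^2+y^2}\,dy=\frac d2 .
\]
Let $\nu$ have density $e^{-(\theta-1)d}\,\psi(\theta-1)$ on $[1,\infty)$. The Cauchy--Schwarz inequality gives \eqref{n3}, and hence $\|\nu\|\le1$. We have $S_\nu(z)=e^{-z}f(z)$, so the total mass of $\nu$ is $f(0)=0$.

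\emph{Step 4: proof of \eqref{n1}.} By \eqref{U}, the functions $\zeta\mapsto u(T_1\zeta)/L_1$ are equicontinuous on compact subsets of $\re\zeta>0$, uniformly in $L$ and $T$. For $0\le\tau\le T$ the point $(\tau+d)/T_1$ lies in $[\eta/(1+\eta),1]$. So there is $\kappa\in(0,\eta/2)$, depending only on $\eta$, such that $|z-\tau|\le\kappa T$ implies
\[
u(z+d)\ge\frac{L_1-\tau-d}2-\frac{\eta L}4 .
\]
Now use \eqref{Bup}, together with $|f(z)|\le|B(z+d)|$ and $d\le\eta L/2$. On this disc we obtain
\[
|f(z)|^2\le e^{\tau-L_1+\eta L+C\log L}\le e^\tau N^{-1-\eta}.
\]
Cauchy's estimates and the Leibniz rule give
\[
|S_\nu^{(r)}(\tau)|\le e^{-\tau/2}N^{-(1+\eta)/2}\sum_{j=0}^r\binom rj\frac{j!}{(\kappa T)^j}\le e^{-\tau/2}N^{-(1+\eta)/2}\Big(1+\frac r{\kappa T}\Big)^r .
\]
This is \eqref{n1}.

\emph{Step 5: proof of \eqref{n2}.} We have $\int\theta^{-1}d\nu=\int_0^\infty S_\nu(t)\,dt$. By \eqref{n1} with $r=0$, the integral over $[0,T]$ is at least $-2N^{-1/2}$. On $[T,\infty)$ the integrand is positive.

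Let $x_*\ge T_1$ minimize $x+u(x)$. Then $x_*\le\Phi(L_1,T_1)\le L_1$. If $t+d\in[x_*,x_*+1]$, then $2d\le T\le t\le L_1+1$. For such $t$, \eqref{Blow} and the monotonicity of $B$ give
\[
S_\nu(t)\ge\frac d{4t}\,e^{-x_*-1-u(x_*)}\ge\frac1{CL}\,e^{-\Phi(L_1,T_1)} .
\]
The second expression for $\Phi$ in \eqref{Phi} shows that $\Phi(L_1,T_1)\le(1+3\eta)\Phi(L,T)$. Integrating over this unit interval proves \eqref{n2}.
\end{proof}

\end{document}
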